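# One Third Is the Sparsity Threshold for Learning Orthogonal Dictionaries by Subgradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Jiang and Sun proved that randomly initialized subgradient descent on an $\ell_1$ objective recovers an orthogonal dictionary from $\tilde O(n^4)$ samples, when each coefficient is nonzero with probability $\theta\le1/2$ and the nonzero values are Gaussian. We determine how far this extends to arbitrary symmetric sub-Gaussian values. For every $\theta>1/3$ we construct bounded values, of arbitrarily large kurtosis, on which the method fails from all but an exponentially small fraction of starting points, however long it runs. For every $\theta<1/3$ it succeeds for every law, still with $\tilde O(n^4)$ samples. The benign landscape behind the Gaussian result survives at no fixed sparsity level: with $\pm1$ values, most of the sphere lies within $O(n^{-1/2})$ of a sharp spurious local minimizer, even with infinite data.

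## 1 Introduction

In dictionary learning one observes $Y=AX$ with $X$ sparse and wants to find $A$. Spielman et al. (2012) gave a polynomial-time guarantee for square $A$. In their model each entry of $X$ is nonzero with probability $\theta=O(n^{-1/2})$, and the nonzero values follow a general symmetric sub-Gaussian law. Sun et al. (2017) reached constant $\theta$ by minimizing a smoothed $\ell_1$ norm over the sphere, and Gilboa et al. (2019) did so with a first-order method.

Bai, Jiang and Sun (2019) removed the smoothing. For orthogonal $A$ and $\theta\le1/2$, they showed that $2n$ "good sets" covering at least half of the sphere contain no stationary points other than the signed columns of $A$. They also showed that subgradient descent started in a good set converges to its column.

These three results for constant $\theta$ assume Gaussian values. Given its support, every projection of a sample is then Gaussian, and the population objective has a simple formula. They leave open whether this assumption is only a convenience.

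### 1.1 Our contribution

We keep the objective and the algorithm of Bai et al.:
$$
\min_{\|q\|=1} f(q):=\frac1m\sum_{i=1}^m|q^\top y_i|,\qquad
q^{(k+1)}=\frac{q^{(k)}-\eta_kv^{(k)}}{\|q^{(k)}-\eta_kv^{(k)}\|},\quad v^{(k)}\in\partial_Rf(q^{(k)}).\tag{1.1}
$$
The nonzero values may have any symmetric sub-Gaussian law.

**Theorem 1.1 (Informal version of Theorems 3.1–3.3).** Let $\theta$ be fixed and $n$ large.

1. If $\theta>1/3$, there are laws for which $e^{cn}$ random starts all fail, regardless of the number of iterations and for every $m\ge Cn\log n$.
2. If $\theta<1/3$, then for every law, $\tilde O(n^4)$ samples and $O(n\log n)$ random starts recover $A$.
3. For $\pm1$ values and any $\theta\le1/2$, the good sets contain sharp spurious local minimizers until their margin reaches order $n^{2/3}$. For $\theta<1/3$, a margin of this order suffices for every law.

For $1/3<\theta\le1/2$ the failure is algorithmic, since the columns still minimize the population objective globally (Havrilla and Tkocz, 2019, Theorem 4). It is also more than the familiar obstruction of negative kurtosis. Our examples include laws for which fourth-moment maximization has no spurious population optimum.

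Part 3 shows why part 2 needs a new argument. Bai et al. use margin $1/(5\log n)$, whereas good sets of margin $n^{2/3}$ have measure $e^{-\Omega(n^{2/3})}$. We show that the iterates pass between the spurious minimizers, for every choice of subgradients.

Section 2 fixes the model and Section 3 states the results and their components. Section 4 explains the two main ideas. The remaining proofs are in the appendices.

### 1.2 Related work

**Dictionary learning.** Zhu et al. (2019) proved linear convergence for (1.1) with geometric step sizes. Wang, Zarifis and Diakonikolas (2026) derived the relevant gradient inequality from a general principle. Both use the Bernoulli–Gaussian model for this problem. To our knowledge, no guarantee from random initialization was known for (1.1) with general values. Other algorithms do handle broad classes of laws, for example the sum-of-squares method of Barak et al. (2015). Our lower bounds concern (1.1) only.

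**Independent component analysis.** The fourth-moment objective has a benign population landscape whenever the excess kurtosis is positive (Delfosse and Loubaton, 1995; see Zhai et al., 2020, for dictionaries). Positivity is automatic for $\theta<1/3$, so the role of $1/3$ is classical for that objective. Non-polynomial objectives depend on the whole law and can have spurious solutions (Wei, 2014).

**Nonsmooth landscapes.** Wang, Díaz and Jiang (2026) showed that sampling creates sharp local minima near the population saddles of robust phase retrieval, in fixed dimension. Our minimizers are already present in the population objective, and they lie near typical points.

**Sums of independent variables.** Our resonances are a version of the least common denominator of Rudelson and Vershynin (2008). Separating two resonances by a triangle inequality comes from that work and from Halász (1977). Klartag and Sodin (2011) used related arithmetic conditions to improve the Berry–Esseen rate. Here we separate resonances jointly in frequency and time, along a trajectory that they themselves perturb.

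## 2 Preliminaries

**Problem setup.** We observe $y_i=Ax_i$, where $A=[a_1,\dots,a_n]$ is orthogonal. The entries of the $x_i$ are independent copies of $X=BV$. Here $B\sim\mathrm{Ber}(\theta)$, with $0<\theta<1$, is independent of $V$, and $V$ is symmetric, sub-Gaussian and almost surely nonzero. We normalize $\mathbb EX^2=1$, which only rescales the step sizes. The *Rademacher law* is $V=\pm\theta^{-1/2}$.

The law of $X$ is fixed and $n$ is sufficiently large. Constants $C,c>0$ may depend on the law but not on $n$ or $m$. By rotation, the proofs take $A=I$.

**First-order geometry.** Let $F(q)=\mathbb E|q^\top x|$ and $P_q=I-qq^\top$, so that $\partial_Rf(q)=P_q\partial f(q)$. The elements of $\partial F(q)$ are the vectors $\mathbb E[\varsigma(x)x]$ with $|\varsigma|\le1$ and $\varsigma(x)=\operatorname{sgn}(q^\top x)$ whenever $q^\top x\neq0$. They have norm at most 1. The data enter the proofs only through the Hausdorff distance
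$$\Delta:=\sup_{\|q\|=1}d_H(\partial f(q),\partial F(q)).$$
By homogeneity, $|f-F|\le\Delta$ on the sphere.

The good sets of margin $\zeta$ are
$$\mathcal S_\zeta^{(i\pm)}=\{q\in\mathbb S^{n-1}:\ \pm q_i>0,\ q_i^2\ge(1+\zeta)\|q_{-i}\|_\infty^2\}.$$
A local minimizer on the sphere is *sharp* if the objective grows at least linearly near it, and *spurious* if it is not global.

**Notation.** We write $q^{\circ k}$ for entrywise powers, take $\operatorname{sgn}0=0$, and set
$$\lambda(q)=\|q\|_4^4,\qquad\kappa=\mathbb EX^4-3,\qquad c_*=\tfrac\kappa6\sqrt{2/\pi},\qquad\varphi(t)=\mathbb E\cos tX.$$
Jensen's inequality gives $\kappa\ge1/\theta-3$.

When the first coordinate is distinguished, we write $q=(s,rp)$ with $s\ge0$, $r=\sqrt{1-s^2}$ and $\|p\|=1$. The unit tangent vector toward $e_1$ is $d=(r,-sp)$, and $e_1-sq=rd$.

## 3 Main Results

**Theorem 3.1 (Failure above one third).** Fix $\theta\in(1/3,1)$ and $\varepsilon,K>0$. There is a bounded law with $\kappa\ge K$ such that, if $m\ge Cn\log n$, the following holds with probability at least $1-Ce^{-n}$. For all $q^{(0)}$ outside a set of measure $e^{-cn}$, all step sizes in $[0,1]$ and all choices of subgradients,
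$$\max_i|\langle q^{(k)},a_i\rangle|\le\varepsilon\qquad\text{for every }k.$$
The conclusion also holds whenever $V$ has a density and $\kappa<0$. The constants may depend on $\varepsilon$.

For comparison, $\mathbb E(q^\top x)^4=3+\kappa\lambda(q)$ on the sphere. When $\kappa>0$, its only local maximizers are the signed columns.

**Theorem 3.2 (Recovery below one third).** Fix $\theta<1/3$ and any law. Let $m\ge n^4\log^{27}n$. Let the step sizes be nonincreasing, with $\eta_0\le\log^{-11}n$, $\eta_k\to0$ and $k\eta_k\to\infty$. With probability at least $1-Ce^{-n}$ over the data, the following holds for each signed column $a$. With probability at least $(1-C/\log n)/(2n)$ over a uniform $q^{(0)}$, every run from $q^{(0)}$ satisfies
$$\|q^{(k)}-a\|\le C\eta_{\lfloor k/2\rfloor}\qquad\text{whenever }k\eta_k\ge n.$$

Thus one run succeeds with probability $1-O(1/\log n)$. By a union bound, $\lceil2n\log n\rceil$ independent runs find all columns up to sign with probability $1-O(1/n)$. The schedule $\eta_k\asymp(k+1)^{-3/8}n^{-1/2}$ of Bai et al. qualifies. It reaches accuracy $\varepsilon$ in $O(n^{12/5}+n^{-4/3}\varepsilon^{-8/3})$ iterations per run.

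**Theorem 3.3 (The landscape needs margin $n^{2/3}$).** The following statements hold for $F$. If $m\ge Cn^3\log n$, they hold for $f$ with probability at least $1-Ce^{-n}$.

(a) Take the Rademacher law with any $\theta\le1/2$. Every good set of margin $\zeta\le cn^{2/3}$ contains at least $2^{n-1}$ sharp spurious local minimizers. The sphere contains at least $(cn)^{n/2}$ such minimizers, and a $1-o(1)$ fraction of it lies within $C/\sqrt n$ of one.

(b) Take any law with $\theta<1/3$. A good set of margin $\zeta\ge Cn^{2/3}$ contains no stationary point other than its signed column.

The proofs have four parts.

1. Expand the population subgradients at points without arithmetic structure (Section 3.1).
2. Build a trapping region that survives small changes of the law (Section 3.2).
3. Analyze points with one large coordinate, and integer directions (Section 3.3).
4. Follow the iterates from a random start (Section 3.4).

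### 3.1 Subgradients away from resonances

For a vector $y$ of any length, let
$$N(y)^2=\sum_j(1-\varphi(y_j))=\frac12\sum_j\mathbb E|e^{iy_jX}-1|^2.$$
The second expression shows that $N(y\pm y')\le N(y)+N(y')$ and $N(y)\le\|y\|$.

Let $L$ be a large parameter. We take $L=\log n$ everywhere except in Appendix C. Call $t$ a *resonance* of a unit vector $q$ if $t\ge L^2$ and $N(tq)\le L$. The low-frequency part of the subgradient is
$$G(q)=\frac2\pi\int_0^{L^2}\mathbb E[x\sin(tq^\top x)]\,\frac{dt}t.$$

**Lemma 3.4.** Let $L\ge C$ and $L^3\le T\le e^{2L}$. If $q$ has no resonance below $T$, then $\|g-G(q)\|\le CL^3/T$ for every $g\in\partial F(q)$.

Let $\mu(s,r)=\mathbb E|sX+rZ|$, where $Z$ is an independent standard Gaussian. Denote its partial derivatives by $\mu_s,\mu_r$. On the circle $s^2+r^2=1$, put $h(s)=s\mu_r-r\mu_s$.

**Lemma 3.5 (Two expansions).**

(a) If $\lambda=\lambda(q)$ satisfies $e^{-L}\le\lambda\le cL^{-8}$, then for some scalar $a$,
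$$G(q)=aq-c_*q^{\circ3}+\rho,\qquad|\rho_j|\le C|q_j|^3(q_j^2+\lambda).$$

(b) Fix $r_0>0$. If $q=(s,rp)$ with $r\ge r_0$ and $\|p^{\circ3}\|\le L^{-8}$, then $\|P_qG(q)+h(s)d\|\le C\|p^{\circ3}\|$, where $C$ may depend on $r_0$.

### 3.2 A dimension-free trap

**Proposition 3.6.** Suppose $V$ has a density and $\kappa<0$. Let $\lambda_0=1/(\ell+\frac14)$ for any sufficiently large integer $\ell$. Let $f$ be any seminorm on $\mathbb R^n$ with $|f-F|\le\lambda_0^4$ on the sphere. Then the iteration (1.1) for $f$, with step sizes in $[0,1]$, cannot leave $\{q:\lambda(q)\le\lambda_0\}$.

The tolerance $\lambda_0^4$ does not depend on $n$. We can therefore add rare large values to the law, raising its kurtosis at will, without destroying the trap.

### 3.3 Geometry of the good sets

**Lemma 3.7 (Drift of one large coordinate).** If $\theta<1/3$, then $h(s)\ge cs^3$ for all $s\in(0,1)$.

**Lemma 3.8.** There is a constant $r_0\in(0,1/4)$ such that, for $q=(s,rp)$ and $g\in\partial F(q)$:

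(a) if $0<r\le2r_0$, then $\langle g,d\rangle\le-c$;

(b) if $r\ge r_0$, then $|\langle g,d\rangle+h(s)|\le C\|p\|_\infty$.

We use this $r_0$ from now on. The next proposition supplies the spurious minimizers.

**Proposition 3.9 (Integer directions).** For the Rademacher law there is $c_0\in(0,1)$ with the following property. Let $z\in\mathbb Z^n$ and $q=z/\|z\|$. Suppose $\sqrt n\le\|z\|\le c_0/\|q^{\circ3}\|$, and $q$ has no resonance below $\pi\sqrt\theta\|z\|$. Then the directional derivative satisfies $F'(q;u)\ge c/\|z\|$ for every unit $u\perp q$.

### 3.4 Finding a column from a random start

Write $q^{(0)}=u/\|u\|$ with $u\sim\mathcal N(0,I_n)$. The flow of $\dot y=y^3$ is
$$\Phi_\tau(y)=y/\sqrt{1-2\tau y^2}.$$
Let $D_{\tau,\tau'}=(\Phi_\tau-\Phi_{\tau'})/(\tau-\tau')$, extended continuously to $\tau=\tau'$. Both maps act on vectors entrywise. Let $J=\{j:1\le u_j\le2\}$.

**Lemma 3.10 (Typical initialization).** With probability $1-O(n^{-2})$, the following hold.

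- (T1) $\|u\|^2\ge n/2$, $\|u\|_8^8\le200n$, and $L\le\|u\|_\infty^2\le6L$.
- (T2) For all $\tau,\tau'\in[0,1/L]$ and all $\alpha,\beta$ with $M:=|\alpha|+|\beta|\in[1/n,n]$,
$$N\big(\alpha\Phi_\tau(u_J)+\beta D_{\tau,\tau'}(u_J)\big)\ge c\sqrt n\min(1,M).$$

The next two propositions are deterministic. They assume $\theta<1/3$, $\Delta\le Cn^{-3/2}L^{-13}$, and step sizes as in Theorem 3.2.

**Proposition 3.11 (One coordinate emerges).** Suppose $u$ satisfies (T1) and (T2), and $q^{(0)}\in\mathcal S^{(1+)}_{1/L^2}$. Then there is $k_1$ with $\sum_{k<k_1}\eta_k\le Cn/L$ such that $q^{(k_1)}=(s,rp)$ has $s\ge n^{-1/7}/2$ and $\|p\|_\infty\le CL^{3/2}/\sqrt n$.

**Proposition 3.12 (Convergence).** In the same setting, $\|q^{(k)}-e_1\|\le C\eta_{\lfloor k/2\rfloor}$ whenever $k\eta_k\ge n$.

## 4 Proof Highlights

### 4.1 Where one third comes from

Positive $\kappa$ pushes a small coordinate outward, since $h(s)\sim c_*s^3$ as $s\to0$. Theorem 3.1 shows that this is not enough for recovery. Sparsity below one third controls all values of $s$ at once.

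*Proof of Lemma 3.7.* Put $b(y)=1-\exp(-s^2y^2/(2r^2))$. Integrating over $Z$ gives
$$\mu_r=\sqrt{2/\pi}\,\mathbb E[1-b(X)],\qquad\mu_s=\sqrt{2/\pi}\,\frac sr\,\mathbb E\Big[X^2\int_0^1(1-b(tX))\,dt\Big].$$
Since $\mathbb EX^2=1$,
$$h(s)=\sqrt{2/\pi}\,s\Big(\mathbb E\Big[X^2\int_0^1b(tX)\,dt\Big]-\mathbb Eb(X)\Big).$$
The function $b$ is concave in $y^2$ and vanishes at 0. Hence $b(ty)\ge t^2b(y)$, and the inner integral is at least $b(X)/3$. It also increases in $y^2$, so Chebyshev's association inequality gives
$$\mathbb E[X^2b(X)]=\theta\,\mathbb E[V^2b(V)]\ge\theta\,\mathbb EV^2\,\mathbb Eb(V)=\mathbb Eb(X)/\theta.$$
Therefore
$$h(s)\ge\sqrt{2/\pi}\,s\Big(\frac1{3\theta}-1\Big)\mathbb Eb(X).$$
Finally, $\mathbb Eb(X)\ge s^2\,\mathbb E(1-e^{-X^2/2})$, by $r\le1$ and concavity. ∎

### 4.2 Resonances are brief

This is an overview of Appendix E.2, with logarithms ignored. The leading coordinate starts at size $n^{-1/2}$ and feels a drift of size $n^{-3/2}$. To bound the error in Lemma 3.4 by that amount, we would need no resonance below $n^{3/2}$.

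We cannot guarantee this. Sampling error may displace the trajectory by nearly $n^{-1/2}$, and at that precision we can exclude resonances only up to $n$. The resulting bound on the error is $\sqrt n$ times the drift.

We therefore bound how long resonances last. Suppose $t$ is a resonance at step $k$ and $t'$ is one at step $k'$. Then $N(tq^{(k)}-t'q^{(k')})\le2L$. This vector is close to a linear combination of the position and velocity of the cubic flow. By (T2), such a combination must be either very short or very long. Resonances thus form small, well-separated clusters in the frequency–time plane, and their total effect is negligible.

## 5 Discussion

**The boundary and the Rademacher law.** The proof of Theorem 3.2 also covers $\theta=1/3$ unless $|V|$ is constant. In that case $\kappa>0$ and the association inequality is strict, so $h(s)\ge cs^3$ still holds for $r\ge r_0$. We do not determine the long-run behavior for the exact Rademacher law when $\theta\ge1/3$. For $\theta>1/3$, Theorem 3.1 does cover laws arbitrarily close to it.

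**Beyond a fixed symmetric law.** Skewed values add a quadratic term to Lemma 3.5(a) and may change the threshold. Our constants depend on the law, so we also do not cover $\theta\to0$ with $n$.

**Sample size.** The threshold $1/3$ and the margin exponent $2/3$ are sharp. We make no such claim for the sample size in Theorem 3.2. Its logarithmic factors are not optimized, and the results are asymptotic in $n$.

## A Technical tools

We use two classical facts.

- **Esseen's inequality** (Esseen, 1966). Every random variable $S$ satisfies
$$\sup_a\mathbb P(|S-a|\le1/T)\le\frac CT\int_0^T|\mathbb Ee^{itS}|\,dt.$$
- **Berry–Esseen bounds** (Chen et al., 2011, Chapter 3). For unit $p$, the Kolmogorov and Wasserstein-1 distances between $p^\top x$ and $Z$ are at most $C\sum_j|p_j|^3\le C\|p\|_\infty$.

Since $\varphi\ge1-2\theta>-1$, we have $|\varphi|\le e^{-c(1-\varphi)}$. Thus, for any set $E$ of at most four indices,
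$$\prod_{j\notin E}|\varphi(y_j)|\le Ce^{-cN(y)^2}.\tag{A.1}$$
Also $\mathbb E[x_j\sin(tq^\top x)]=-\varphi'(tq_j)\prod_{l\ne j}\varphi(tq_l)$ and $|\varphi'(y)|\le|y|$. Hence, for unit $q$,
$$\|\mathbb E[x\sin(tq^\top x)]\|\le Ct\,e^{-cN(tq)^2}.\tag{A.2}$$
Near zero, $\psi:=-\log\varphi$ is analytic, with $\psi(y)=y^2/2-\kappa y^4/24+O(y^6)$.

The next lemma is the sub-Gaussian version of the uniform convergence result of Bai et al. The argument is standard.

**Lemma A.1.** If $m\ge Cn\log n$, then $\Delta\le C\sqrt{n\log m/m}$ with probability at least $1-Ce^{-n}$.

*Proof.* The support functions of $\partial f(q)$ and $\partial F(q)$ at a unit vector $u$ are the empirical and true means of
$$H_{q,u}(x)=\operatorname{sgn}(q^\top x)\,u^\top x+\mathbf 1\{q^\top x=0\}|u^\top x|.$$
So $\Delta$ is the supremum of their absolute difference over $q$ and $u$.

Fix $u$. Except with probability $e^{-cm}$, we have $\sum_i(u^\top x_i)^2\le2m$. By Sauer's lemma, $(\operatorname{sgn}q^\top x_i)_i$ takes at most $(em)^{2n}$ values as $q$ varies. For $t\ge\sqrt{8/m}$, symmetrization and Hoeffding's inequality bound the probability of a deviation above $t$, for some $q$, by
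$$Ce^{-cm}+C(em)^{2n}e^{-cmt^2}.$$
Take $t=C\sqrt{n\log m/m}$ and a union bound over a $1/m$-net of at most $(3m)^n$ directions $u$. Both means are $C$-Lipschitz in $u$ when the data matrix has norm at most $C\sqrt m$, which fails with probability at most $2e^{-m}$. ∎

## B Proofs for Section 3.1

### B.1 Proof of Lemma 3.4

Let $\Xi$ be independent of $x$, with density proportional to $(\sin(y/4)/y)^4$. Its characteristic function $\chi$ vanishes outside $[-1,1]$ and satisfies $|1-\chi(t)|\le Ct^2$. Also $\mathbb P(|\Xi|\ge a)\le C(1+a)^{-3}$. With $S=q^\top x$, Fourier inversion gives
$$g_T:=\mathbb E[\operatorname{sgn}(S+\Xi/T)x]=\frac2\pi\int_0^T\mathbb E[x\sin tS]\,\chi(t/T)\,\frac{dt}t.$$
By (A.2),
$$\|g_T-G(q)\|\le CL^6/T^2+CTe^{-cL^2}\le CL^3/T.$$

For unit $u$, splitting at $|u^\top x|=L$ gives
$$|u^\top(g-g_T)|\le C\,\mathbb E\frac{|u^\top x|}{(1+T|S|)^3}\le CL\,\mathbb E(1+T|S|)^{-3}+Ce^{-cL^2}.$$
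By Esseen's inequality and (A.1), $S$ falls in any interval of length $1/T$ with probability at most $CL^2/T$. Summing over such intervals bounds the last expectation by $CL^2/T$. ∎

### B.2 Proof of Lemma 3.5

(a) For $t\le L^2$, both $t^4\lambda$ and all $|tq_j|$ are small. So $\Psi:=\sum_j\psi(tq_j)$ satisfies $e^{-\Psi}=e^{-t^2/2}(1+O(t^4\lambda))$. Since $\mathbb E[x_j\sin(tq^\top x)]=\psi'(tq_j)e^{-\Psi}$,
$$G_j=\frac2\pi\int_0^{L^2}\Big(q_j-\frac\kappa6t^2q_j^3+O(t^4|q_j|^5)\Big)e^{-\Psi}\,dt.$$
The claim follows because $\frac2\pi\int_0^{L^2}t^2e^{-\Psi}dt=\sqrt{2/\pi}+O(\lambda+e^{-L})$.

(b) Now let $\Psi=\sum_j\psi(trp_j)$. Since $\|p\|_4^4\le\|p^{\circ3}\|\le L^{-8}$, for $t\le L^2$ we have
$$e^{-\Psi}=e^{-r^2t^2/2}\big(1+O(t^4\|p^{\circ3}\|)\big),\qquad\mathbb E[x\sin(tq^\top x)]=\big(-\varphi'(ts),\ \varphi(ts)\psi'(trp)\big)e^{-\Psi}.$$
Replacing $x_2,\dots,x_n$ by standard Gaussians replaces $\psi(y)$ by $y^2/2$. This changes the last vector by at most $C(t^3+t^5)e^{-r^2t^2/2}\|p^{\circ3}\|$.

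After the replacement, extending the integral defining $G$ to infinity costs at most $Ce^{-cL^4}\le C\|p^{\circ3}\|$, as $\|p^{\circ3}\|\ge1/n$. The full integral equals $(\mu_s,\mu_rp)$. Its projection onto $q^\perp$ is $-h(s)d$. ∎

## C Proofs for Section 3.2

### C.1 Proof of Proposition 3.6

Write $\gamma(q)=q^{\circ3}-\lambda(q)q$. The constants in this proof do not depend on $\ell$.

**Subgradients of $F$.** Since $V$ has a density, $1-\varphi(y)\ge c\min(1,y^2)$ for all $y$. Let $\lambda=\lambda(q)$ be small and take $L=\lambda^{-1/20}$. Then $L^2\|q\|_\infty\le1$, so $N(tq)^2\ge cL^4>L^2$ for all $t\ge L^2$. Thus $q$ has no resonance.

Apply Lemma 3.4 with $T=e^L$, and Lemma 3.5(a). To bound $\rho$, use
$$\|q^{\circ3}\|\le\|\gamma\|+\lambda,\qquad q_j^5=q_j^2\gamma_j+\lambda q_j^3,\qquad q_j^2\le\sqrt\lambda.$$
This yields
$$\|P_qg+c_*\gamma\|\le C(\sqrt\lambda\,\|\gamma\|+\lambda^2)\qquad\text{for all }g\in\partial F(q).\tag{C.1}$$

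**Subgradients of $f$.** We use the argument of Brøndsted and Rockafellar (1965). Let $\lambda(q)\le\lambda_0$ and $g'\in\partial f(q)$. Let $\tilde q$ minimize $F(y)-\langle g',y\rangle+\frac12\|y-q\|^2$ over $\mathbb R^n$. We have $f(y)\ge\langle g',y\rangle$ for all $y$, with equality at $q$. Comparing the values at $\tilde q$ and $q$ gives
$$\tfrac12\|\tilde q-q\|^2\le\lambda_0^4(1+\|\tilde q\|),$$
so $\|\tilde q-q\|\le3\lambda_0^2$.

By optimality, $g'+q-\tilde q\in\partial F(\tilde q)=\partial F(\tilde q/\|\tilde q\|)$. The maps $\lambda$, $\gamma$ and $q\mapsto P_q$ are $C$-Lipschitz on the sphere. So (C.1) at $\tilde q/\|\tilde q\|$ gives, for $v=P_qg'$,
$$\big\|v-|c_*|\gamma(q)\big\|\le C\big(\sqrt{\lambda_0}\,\|\gamma(q)\|+\lambda_0^2\big).\tag{C.2}$$

**One step.** Since $v\perp q$, we have $\|q-\eta v\|\ge1$ and $\langle q^{\circ3},v\rangle=\langle\gamma,v\rangle$. By Taylor's theorem, the next iterate $q^+$ satisfies
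$$\lambda(q^+)\le\|q-\eta v\|_4^4\le\lambda-4\eta\langle\gamma,v\rangle+6\eta^2(\|q\|_\infty+\|v\|)^2\|v\|^2.$$
Both $\|q\|_\infty$ and $\|v\|$ tend to zero with $\lambda_0$. Hence (C.2) and Young's inequality give
$$\lambda(q^+)\le\lambda-\eta\big(|c_*|\,\|\gamma\|^2-C\lambda_0^4\big).\tag{C.3}$$

**The boundary avoids the zeros of $\gamma$.** Put $y_j=q_j^2/\lambda$. Then
$$1/\lambda=\sum_j(2y_j-y_j^2),\qquad\|\gamma\|^2=\lambda^3\sum_jy_j(y_j-1)^2.$$
For $y\ge0$ we have $|2y-y^2-\mathbf 1\{y>1/2\}|\le8y(y-1)^2$. Therefore
$$\|\gamma\|^2\ge\lambda^3\operatorname{dist}(1/\lambda,\mathbb Z)/8.$$

If $1/\lambda\in[\ell+\frac14,\ell+\frac12]$, then $\|\gamma\|^2\ge c\lambda_0^3$, and (C.3) shows that $\lambda$ does not increase. Otherwise $\lambda\le\lambda_0-\lambda_0^2/8$, and $\lambda$ increases by at most $C\lambda_0^4$. In both cases $\lambda(q^+)\le\lambda_0$. ∎

### C.2 Proof of Theorem 3.1

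Start from any law with a density and $\kappa<0$. A bounded one exists: take $|V|$ uniform on a short interval, so that $\mathbb EX^4$ is close to $1/\theta<3$. Let $F$ be its population objective, and choose $\lambda_0\le\varepsilon^4$ as in Proposition 3.6.

By Lemma A.1, $|f-F|\le\lambda_0^4$ with the stated probability. A uniform $q^{(0)}$ has $\lambda(q^{(0)})\le\|q^{(0)}\|_\infty^2\le\lambda_0$, except with probability $2ne^{-n\lambda_0/2}$. The proposition then gives $\|q^{(k)}\|_\infty\le\varepsilon$ for all $k$.

To obtain large kurtosis, take the bounded law above. Replace $|V|$ by $M$ with probability $M^{-3}$, and renormalize the variance. The resulting $X'$ is bounded and has the same $\theta$. It satisfies $\mathbb EX'^4\ge cM$ and, in the natural coupling, $\mathbb E(X-X')^2\le C/M$.

Its population objective $F_M$ therefore satisfies $|F_M(q)-F(q)|\le\mathbb E|q^\top(x-x')|\le CM^{-1/2}$ on the sphere. Choose $M$ so that this is at most $\lambda_0^4/2$ and $\mathbb EX'^4\ge K+3$. Lemma A.1 for $X'$ puts its empirical objective within $\lambda_0^4$ of $F$, and the same argument applies. ∎

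## D Proofs for Section 3.3

### D.1 Proof of Lemma 3.8

By homogeneity, $-r\langle g,d\rangle=sF(q)-g_1$.

(a) We have $g_1\le\mathbb E|X|$. Conditioning on $x_1$, and using Jensen's inequality when $x_1\ne0$, gives
$$F(q)\ge s\,\mathbb E|X|+(1-\theta)r\,\mathbb E|p^\top x_{-1}|.$$
The last expectation is at least $c$, because $p^\top x_{-1}$ has variance 1 and bounded fourth moment. So $sF(q)-g_1\ge csr-r^2$, which proves (a) for small $r_0$.

(b) Conditionally on $x_1$, the Berry–Esseen bounds give $|g_1-\mu_s|+|F(q)-\mu|\le C\|p\|_\infty$. Since $\mu=s\mu_s+r\mu_r$, we have $s\mu-\mu_s=rh(s)$. ∎

### D.2 Proof of Proposition 3.9

Put $T=\pi\sqrt\theta\|z\|$. Since $\|q^{\circ3}\|\ge1/n$, we have $\sqrt n\le\|z\|\le n$. Also $\lambda(q)\le\|q^{\circ3}\|\le n^{-1/2}$. The variable $S=q^\top x$ takes values in $(\pi/T)\mathbb Z$, so
$$\mathbf 1\{S=0\}=\frac1T\int_0^T\cos(tS)\,dt,\qquad\operatorname{sgn}S=\frac1T\int_0^T\sin(tS)\cot\frac{\pi t}{2T}\,dt.$$
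Let $g_0=\mathbb E[x\operatorname{sgn}S]$ and $M_k=\mathbb E[|u^\top x|^k\mathbf 1\{S=0\}]$. Then $F'(q;u)=u^\top g_0+M_1$.

On $(0,T]$ the kernel $\frac1T\cot\frac{\pi t}{2T}$ equals $\frac2{\pi t}+O(t/T^2)$. By (A.2),
$$\|g_0-G(q)\|\le CL^6/T^2+CTe^{-cL^2}=o(1/T).$$
Lemma 3.5(a) now gives $|u^\top g_0|\le C\|q^{\circ3}\|+o(1/T)$.

Let $\Pi(y)=\prod_j\varphi(y_j)$, and write $\partial_u$ for differentiation along $u$. Then
$$M_2=-\frac1T\int_0^T\partial_u^2\Pi(tq)\,dt,\qquad M_4=\frac1T\int_0^T\partial_u^4\Pi(tq)\,dt.$$
For $L^2\le t<T$, both integrands are $O(n^2e^{-cL^2})$ by (A.1).

For $t\le L^2$, write $\Pi=e^{-\Psi}$ with $\Psi(y)=\sum_j\psi(y_j)$. At $y=tq$, uniformly in $t$ and $u$,
$$\Psi=\tfrac{t^2}2+o(1),\qquad\partial_u\Psi=t\,u^\top q+O(t^3\|q^{\circ3}\|)=o(1),\qquad\partial_u^2\Psi=1+o(1).$$
The third and fourth derivatives are bounded. Hence $M_2\ge c/T$ and $M_4\le C/T$. By Hölder's inequality, $M_1\ge M_2^{3/2}M_4^{-1/2}\ge c/T$. This exceeds $2|u^\top g_0|$ when $c_0$ is small. ∎

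### D.3 Proof of Theorem 3.3

By Lemma A.1 we may assume $\Delta\le c'/n$ for any chosen constant $c'>0$. Taking $\Delta=0$ covers $F$.

**(a)** Suppose $z$ satisfies the hypotheses of Proposition 3.9. By convexity, $f(q+v)\ge f(q)+c\|v\|/n$ for all $v\perp q$. Since $\|q+v\|\le1+\|v\|^2/2$, the point $q$ is a sharp local minimizer on the sphere. It is spurious, because $f(q)=\sqrt{2/\pi}+o(1)$ by Berry–Esseen, while $f(e_1)=\sqrt\theta+o(1)$. We give two families of such $z$, with $c_1$ a small constant.

*First family.* Let $z=(\lfloor c_1n^{1/3}\rfloor,\pm1,\dots,\pm1)$. Then $n\le\|z\|^2\le2n$ and $\|z\|\,\|q^{\circ3}\|\le c_1^3+n^{-1/2}\le c_0$. We have $1-\varphi(y)\ge cy^2$ for $|y|\le\pi\sqrt\theta$. So $N(tq)\ge ct$ for $t\le\pi\sqrt\theta\|z\|$, and there is no resonance in this range. These $2^{n-1}$ points lie in $\mathcal S_\zeta^{(1+)}$ whenever $1+\zeta\le z_1^2$. The other good sets follow by symmetry.

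*Second family.* Let $Q=c_1\sqrt n$ and $u\sim\mathcal N(0,I_n)$. Obtain $z$ by rounding each entry of $Qu$ to the nearest integer. By the law of large numbers, with probability $1-o(1)$,
$$\|z\|=(1+o(1))c_1n,\qquad\|q^{\circ3}\|\le5/n,\qquad\big\|q-u/\|u\|\big\|\le2/Q.$$

To exclude resonances, fix $\omega\in[n^{-2},\pi\sqrt\theta]$. Each integer in $[0,Q]$ is taken by $z_j$ with probability at least $c/Q$. The average of $1-\varphi(\omega k)$ over these integers is at least $c\min(1,Q^2\omega^2)$. So the independent variables
$$\mathbf 1\{0\le z_j\le Q\}\,\frac{1-\varphi(\omega z_j)}{\min(1,Q^2\omega^2)}$$
lie in $[0,2]$ and have mean at least $c$. Apply Hoeffding's inequality on an $n^{-5}$-net of frequencies, and use the Lipschitz property of $N$. With probability $1-e^{-cn}$, we get $N(\omega z)\ge c\sqrt n\min(1,Q\omega)$ throughout this range. This exceeds $L$ when $\omega\|z\|\ge L^2$.

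Thus $z$ qualifies with probability $1-o(1)$, which proves the covering claim. Each value of $z$ has probability at most $Q^{-n}$, and each ray contains at most $n$ qualifying values. So there are at least $Q^n/(2n)$ minimizers.

**(b)** Let $q=(s,rp)\in\mathcal S_\zeta^{(1+)}$ with $q\ne e_1$ and $\zeta\ge Kn^{2/3}$. If $r\le r_0$, Lemma 3.8(a) shows that $q$ is not stationary. Otherwise, using $\|p\|_\infty^2\ge1/n$,
$$s^3\ge K^{3/2}n\,r_0^3\|p\|_\infty^3\ge K^{3/2}r_0^3\|p\|_\infty.$$
By Lemmas 3.7 and 3.8(b), every $g\in\partial f(q)$ has $\langle g,d\rangle\le-cs^3+C\|p\|_\infty+\Delta$. This is negative for large $K$. ∎

## E Proofs for Section 3.4

### E.1 Proof of Lemma 3.10

(T1) follows from Gaussian tail bounds and a fourth-moment bound for $\sum_j(u_j^8-105)$.

For (T2), fix the parameters and let $H=\alpha\Phi_\tau+\beta D_{\tau,\tau'}$. On $[1,2]$ we have $|H|\le CM$ and $H'(y)=\alpha+3\beta y^2+O(M/L)$. At one of the two endpoints, $|\alpha+3\beta y^2|\ge cM$. So $|H'|\asymp M$ on a subinterval of length $c$. The law of $H(u_j)$, restricted to $j\in J$, therefore has density at least $c/M$ on an interval of length $cM$.

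The average of $1-\varphi$ over any interval of length $l$ is at least
$$\mathbb E\Big(1-\Big|\frac{\sin(lX/2)}{lX/2}\Big|\Big)\ge c\min(1,l^2).$$
Hence the independent variables $\mathbf 1\{j\in J\}(1-\varphi(H(u_j)))/\min(1,M^2)$ lie in $[0,C]$ and have mean at least $c$. Hoeffding's inequality gives (T2) for fixed parameters with probability $1-e^{-cn}$. The left side of (T2) is $Cn^{3/2}$-Lipschitz in the four parameters, so a union bound over an $n^{-5}$-net finishes the proof. ∎

### E.2 Proof of Proposition 3.11

Here $c_*>0$. Set
$$\Omega_0=\sqrt n\,L^{11},\qquad\Omega_1=nL^{16},\qquad W=\Omega_0/\Omega_1=n^{-1/2}L^{-5},\qquad\varepsilon_0=L^{-12}.$$
Note that $\varepsilon_0\Omega_0=o(\sqrt n)$. Let $k_1\le\infty$ be the first index with $\lambda(q^{(k)})>n^{-4/7}$.

**Step 1: a change of variables.** Let $k<k_1$, $q=q^{(k)}$ and $\xi_k=v^{(k)}-P_qG(q)$. By Lemma 3.5(a),
$$v^{(k)}=b_kq-c_*q^{\circ3}+\rho+\xi_k,\qquad b_k=\langle c_*q^{\circ3}-\rho,q\rangle=O(\lambda).$$
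Define $w^{(0)}=u$, $R_k=\|w^{(k)}\|$ and $w^{(k+1)}=R_k(q-\eta_kv^{(k)})/(1-\eta_kb_k)$. Then $q^{(k)}=w^{(k)}/R_k$, and
$$w^{(k+1)}=w^{(k)}+\delta_k\Big((w^{(k)})^{\circ3}-\frac{R_k^3}{c_*}(\rho+\xi_k)\Big),\qquad\delta_k=\frac{c_*\eta_k}{(1-\eta_kb_k)R_k^2}.\tag{E.1}$$
Put $\tau_k=\sum_{l<k}\delta_l$ and $U^{(k)}=\Phi_{-\tau_k}(w^{(k)})$. The exact cubic flow would keep $U$ constant. We will prove, for all $k\le k_1$, that
$$\|U^{(k)}-u\|\le\varepsilon_0.\tag{E.2}$$

**Step 2: consequences of (E.2).** Assume (E.2) at step $k$, and drop the index. Every value of $\Phi_{-\tau}$ satisfies $2\tau U_j^2<1$. Since $U_1^2\ge L/2$, we get $\tau\le1/L$. Also $w_1>0$.

For $j\ne1$, the margin gives $|U_j|/U_1\le1-1/(4L^2)$. So $|U_j|\le|w_j|\le2L|U_j|$. If $U_j^2\le L/4$, then $|w_j|\le\sqrt2|U_j|$, and by (T1) at most $Cn/L^4$ indices have $U_j^2>L/4$. Therefore
$$\|w_{-1}\|_\infty\le CL^{3/2},\qquad\|w_{-1}\|\asymp\sqrt n.\tag{E.3}$$
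If also $k<k_1$, then $q_1=o(1)$, so $R_k\asymp\sqrt n$ and $\delta_k\asymp\eta_k/n$.

**Step 3: one increment.** Assume (E.2) at a step $k<k_1$, and let $I_k=\|U^{(k+1)}-U^{(k)}\|$. Since $\Phi_{-\tau}$ is 1-Lipschitz for $\tau\ge0$, the term $\xi_k$ contributes at most $C\delta_kn^{3/2}\|\xi_k\|$ to $I_k$.

Let $\bar w$ be the right side of (E.1) without $\xi_k$. Since $\delta_kw_j^2\le Cq_j^2$,
$$\Phi_{-\delta_k}(\bar w_j)=w_j+O\big(\delta_k|w_j|^3(q_j^2+\lambda)\big)=w_j(1+o(1)).$$
Between this value and $w_j$, the derivative $\Phi_{-\tau_k}'(y)=(1+2\tau_ky^2)^{-3/2}$ is at most $C|U_j/w_j|^3$. So the remaining contribution to coordinate $j$ is at most $C\delta_k|U_j|^3(q_j^2+\lambda)$. Its Euclidean norm is at most $C\delta_kL^{3/2}(\sqrt\lambda+\sqrt n\,\lambda)\le\delta_kn^{-1/15}$.

Let $\omega_k\le\infty$ be the smallest $\omega$ for which $\omega R_k$ is a resonance of $q^{(k)}$. For $L^2/R_k\le\omega\le\Omega_0$, (T2) with $\beta=0$ gives
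$$N(\omega w^{(k)})\ge c\sqrt n\min(1,\omega)-2\omega\varepsilon_0>L.$$
Hence $\omega_k>\Omega_0$. Lemma 3.4 with $T=R_k\min(\omega_k,\Omega_1)$ gives $\|\xi_k\|\le\Delta+CL^3/T$. Both $n^{-1/15}$ and $n^{3/2}\Delta$ are at most $CL^{-13}=CnL^3/\Omega_1$. We conclude that
$$I_k\le\frac{CnL^3}{\min(\omega_k,\Omega_1)}\,\delta_k\le C\sqrt n\,L^{-8}\delta_k.\tag{E.4}$$

**Step 4: the induction.** Call the set of steps with $\tau_k\in[aW,(a+1)W)$, for an integer $a$, a *window*. We claim, for every finite $K\le k_1$, that
$$\sum_{k<K,\ k\in\mathcal W}I_k\le\varepsilon_0W\qquad\text{for each window }\mathcal W.\tag{E.5}$$
This implies (E.2) for all $k\le K$, by induction on $k$. Indeed, Step 2 gives $\tau_{k-1}\le1/L$, so the steps before $k$ meet at most $1/W$ windows.

Claim (E.5) is trivial for $K=0$. Assume it for some $K<k_1$, so that Steps 2 and 3 apply to all $k\le K$. Suppose $k'<k\le K$ lie in one window. Suppose also that $\omega_k,\omega_{k'}\le\Omega_1$ lie in one band $[i\Omega_0,(i+1)\Omega_0)$, where $i\ge1$. Put
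$$\alpha=\omega_k-\omega_{k'},\qquad\beta=\omega_{k'}(\tau_k-\tau_{k'}),\qquad M=|\alpha|+\beta\le2\Omega_0.$$
The vector $y=\omega_kw^{(k)}-\omega_{k'}w^{(k')}$ has $N(y)\le2L$, and
$$y_J=\alpha\Phi_{\tau_k}(U_J^{(k)})+\beta D_{\tau_k,\tau_{k'}}(U_J^{(k)})+\omega_{k'}\big(\Phi_{\tau_{k'}}(U_J^{(k)})-\Phi_{\tau_{k'}}(U_J^{(k')})\big).$$
These maps are $C$-Lipschitz on $[0,3]$. If $M\ge1/n$, (T2) therefore gives
$$2L\ge c\sqrt n\min(1,M)-CM\varepsilon_0-C\omega_{k'}\|U^{(k)}-U^{(k')}\|.$$
By (E.5) and (E.4),
$$\omega_{k'}\|U^{(k)}-U^{(k')}\|\le\min\big(\varepsilon_0\Omega_0,\ C\sqrt n\,L^{-8}M\big).$$
So both subtracted terms are $o(\sqrt n)\min(1,M)$. It follows that $M\le CL/\sqrt n$, which also holds if $M<1/n$. In particular,
$$\tau_k-\tau_{k'}\le\frac{CL}{\sqrt n\,i\Omega_0}.$$

Consider the steps $k\le K$ in one window whose $\omega_k\le\Omega_1$ lies in band $i$. Their $\delta_k$ sum to at most the last bound plus one step length, and a step length is at most $CL^{-11}/n$. All the $\delta_k$ in the window sum to at most $2W$. By (E.4),
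$$\sum_{k\le K,\ k\in\mathcal W}I_k\le CWL^{-13}+C\sum_{1\le i\le1/W}\frac{nL^3}{i\Omega_0}\Big(\frac L{\sqrt n\,i\Omega_0}+\frac{L^{-11}}n\Big).$$
The last sum is at most $Cn^{-1/2}L^{-18}=CWL^{-13}$. The total is at most $\varepsilon_0W$, which proves (E.5) for $K+1$.

**Step 5: conclusion.** For finite $K\le k_1$ we have $\sum_{k<K}\eta_k\le Cn\tau_K\le Cn/L$. Since $\sum\eta_k=\infty$, the index $k_1$ is finite. At that step, (E.3) gives $\|p\|_\infty\le CL^{3/2}/\sqrt n$. Finally $s^4\ge n^{-4/7}-\|p\|_\infty^2$, so $s\ge n^{-1/7}/2$. ∎

### E.3 Proof of Proposition 3.12

**Growth of the first coordinate.** Let $p_*$ be the value of $p$ at step $k_1$. Consider an iterate with
$$r\ge r_0,\qquad s\ge n^{-1/7}/2,\qquad\|p-p_*\|\le n^{-1/5}.\tag{E.6}$$
Then $\|p^{\circ3}\|\le C(n^{-3/5}+L^3/n)\le n^{-1/2}$. For $t\le\sqrt n/L^2$, all entries of $tp_*$ are $o(1)$, so
$$N(tq)\ge N(trp_*)-tr\,n^{-1/5}\ge ct.$$
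Thus $q$ has no resonance below $\sqrt n/L^2$. Lemmas 3.4 and 3.5(b) give $v=-h(s)d+\xi$ with $\|\xi\|\le CL^5/\sqrt n$. By Lemma 3.7, $\|\xi\|=o(h(s))$. Also $h\le1$.

With $h=h(s)$, the update is
$$q-\eta v=\big(s+\eta hr,\ (r-\eta hs)p\big)-\eta\xi,\qquad\|q-\eta v\|^2\le1+4\eta^2h^2.$$
Hence $s^+\ge s+c\eta s^3$ and $\|p^+-p\|\le C\eta L^5/\sqrt n$.

So $s^{-2}$ decreases by at least $c\eta$ at each such step, and these step sizes sum to at most $Cn^{2/7}$. During them $p$ moves by at most $Cn^{-3/14}L^5=o(n^{-1/5})$. Therefore (E.6) persists until a step $k_2$ with $r<r_0$ and $s>0$. Moreover $\sum_{k<k_2}\eta_k\le Cn/L$.

**Local convergence.** This is the usual argument near a sharp minimum. Let $\varrho_k=\|q^{(k)}-e_1\|$, so that $\varrho_{k_2}\le\sqrt2r_0$. If $\varrho_k\le2r_0$, Lemma 3.8(a) gives $\langle v^{(k)},q^{(k)}-e_1\rangle\ge c\varrho_k$. Also $\|v^{(k)}\|\le2$. Normalizing a vector of norm at least 1 does not increase its distance to $e_1$. Thus
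$$\varrho_{k+1}^2\le\varrho_k^2-2c\eta_k\varrho_k+4\eta_k^2,\qquad\text{so}\qquad\varrho_{k+1}\le\max(\varrho_k-c'\eta_k,\ C\eta_k).$$
In particular, $\varrho_k\le2r_0$ for all $k\ge k_2$.

Let $k\eta_k\ge n$ and $j=\lfloor k/2\rfloor$. The steps before $j$ sum to at least $n/3$, so $j\ge k_2$. The steps from $j$ to $k-1$ sum to at least $n/2$, so the recursion gives $\varrho_k\le C\eta_j$. ∎

### E.4 Proof of Theorem 3.2

Lemma A.1 gives $\Delta\le Cn^{-3/2}L^{-13}$ with the stated probability. Bai et al. (2019, Lemma E.1) show that each good set of margin $\zeta$ has measure at least $\frac1{2n}-\frac{9\zeta\log n}{8n}$. Take $\zeta=L^{-2}$ and subtract the $O(n^{-2})$ probability that (T1) or (T2) fails. Propositions 3.11 and 3.12 then give the claim for $e_1$. Signed permutations of the coordinates preserve $F$ and $\Delta$, so the claim holds for all signed columns on the same event. ∎
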